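\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{A Short Proof of the Coverage Limit Theorem for\\ Moment-Calibrated Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moment-calibrated conformal prediction reweights the calibration scores by empirical likelihood so that known moment restrictions hold in the sample. Wang, Peng, Liu and Zou showed that its training-conditional coverage is asymptotically linear and normal, with variance at most that of split conformal prediction. We give a short, elementary proof of this theorem. One algebraic identity, applied to two least-squares residuals, bounds the distance between an empirical likelihood average and a regression estimator. No Lagrange multiplier has to be bounded or expanded, and no empirical process theory is used. We require two moments of the moment function and continuity of the score distribution, but no density. The same bound gives their finite-sample theorem with smaller constants, and their semi-supervised limit theorem.
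\end{abstract}

\noindent\textbf{Keywords:} training-conditional coverage; empirical likelihood; least-squares residuals; side information; weighted quantiles.

\section{Introduction}

Split conformal prediction turns a fixed score function \(s\) into a prediction set \(\{y:s(x,y)\le\widehat q\}\), where \(\widehat q\) is an empirical quantile of calibration scores \citep{Vovk2005}. Write \(Z=(X,Y)\) for a data point and \(F\) for the distribution function of \(S=s(X,Y)\). Given the calibration data, the set covers a new response with probability \(F(\widehat q)\). This training-conditional coverage fluctuates around the nominal level \(1-\alpha\), with variance about \(\alpha(1-\alpha)/n\) for \(n\) calibration points.

When a restriction \(\E\{h(Z)\}=0\) is known, \citet{WPLZ2026} propose computing the quantile under empirical likelihood weights that enforce it. Their main result, Theorem~2 of that paper, says that this removes from the fluctuation exactly the part that is linearly explained by \(h\).

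We prove that result from the following observation. If \(\widehat w_1,\ldots,\widehat w_n\) are the empirical likelihood weights and \(a\in\R^n\) satisfies \(\sum_i a_ih(Z_i)=0\), then
\begin{equation}
  \label{eq:identity}
  \sum_{i=1}^n\widehat w_ia_i-\frac1n\sum_{i=1}^na_i=\frac1n\sum_{i=1}^nd_ia_i,
  \qquad
  d_i=n\widehat w_i+\frac1{n\widehat w_i}-2\ge0.
\end{equation}
Any residual vector from a least-squares regression on \(h\) is an admissible \(a\). For the residual of the constant \(1\), the left side is explicit and of order \(1/n\). Since the \(d_i\) are nonnegative, this one case controls all the others.

The paper contains three results, numbered as in \citet{WPLZ2026}.
\begin{itemize}
  \item \textbf{The limit theorem.} Theorem~\ref{thm:main} is their main theorem, including the linear expansion, without the assumption that \(F\) has a positive continuous derivative near the target quantile. Its complete proof consists of Sections~\ref{sec:proof-comparison} and~\ref{sec:proof-main}.
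  \item \textbf{Finite-sample coverage.} Theorem~\ref{thm:finite} is their finite-sample bound, with the term due to reweighting divided by at least eight.
  \item \textbf{Unlabeled data.} Theorem~\ref{thm:ss} is their limit theorem for moments estimated from unlabeled covariates. The expansion has the same proof as in Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related work}

The standard analysis of empirical likelihood writes the weights as \(1/[n\{1+\lambda^\top h(Z_i)\}]\) and studies the multiplier \(\lambda\) \citep{Owen1990,QinLawless1994,PengSchick2013}. Quantiles under these weights were studied by \citet{Zhang1995} and \citet{ChenChen2000}, so the limit law is classical when a density exists. Later treatments use convex minimization \citep{TanPeng2014} or a Donsker theorem \citep{ArradiAlaoui2021}, again starting from the multiplier. Remark~\ref{rem:comparison} compares these routes with ours.

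The first-order equivalence of empirical likelihood and regression estimators is well known in survey sampling and simulation \citep{DevilleSarndal1992,GlynnSzechtman2002}. The closest connection is to the control-variate view of empirical likelihood weights in \citet{AntoineBonnalRenault2007}. Once normalized, our residual of the constant \(1\) is the familiar vector of regression weights \citep[e.g.,][]{PortierSegers2019}. Arguments that work with the weights instead of the multiplier have been used for the likelihood ratio statistic \citep{DuchiGlynnNamkoong2021,Namkoong2026}. Our contribution is to derive the equivalence, with an explicit error bound, from Eq.~\eqref{eq:identity}. We are not aware of an earlier use of this argument.

To pass from the distribution function to its quantile we use the device of \citet{Ghosh1971}, which needs expansions only at nonrandom thresholds. That continuity of \(F\) suffices for a coverage limit was noted by \citet{Pournaderi2026} for likelihood-ratio weights under covariate shift.

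Section~\ref{sec:known} states the results for known moments and Section~\ref{sec:ss} the result for unlabeled data. All proofs are in the Supplementary Material, which follows the references.

\section{Coverage under Known Moment Restrictions}
\label{sec:known}

\subsection{Weights and prediction sets}

The setting is that of \citet{WPLZ2026}. The score function \(s\) and the moment function \(h\), which takes values in \(\R^r\), are fixed. The calibration data \(\mathcal D_n=(Z_1,\ldots,Z_n)\) and the test point \(Z_{n+1}\) are i.i.d.\ copies of \(Z\). Put \(S_i=s(X_i,Y_i)\) and \(h_i=h(Z_i)\). We keep their standing assumption that the scores almost surely have no ties, which is equivalent to continuity of \(F\). The weights \(\widehat w\) solve
\begin{equation}
  \label{eq:el}
  \max_{w_1,\ldots,w_n>0}\ \sum_{i=1}^n\log w_i
  \quad\text{subject to}\quad
  \sum_{i=1}^nw_i=1,\quad\sum_{i=1}^nw_ih_i=0,
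\end{equation}
and are uniform if there is no solution. For \(\alpha\in(0,1)\), let \(p=1-\alpha\) and \(p_n=(n+1)p/n\), and define
\[
  \widehat F_w(q)=\sum_{i=1}^n\widehat w_i\ind(S_i\le q),\qquad
  \widehat q_\alpha=\inf\{q:\widehat F_w(q)\ge p_n\},\qquad
  \widehat C(x)=\{y:s(x,y)\le\widehat q_\alpha\}.
\]
With \(\inf\varnothing=+\infty\) and \(F(+\infty)=1\), independence of the test point gives
\[
  \P\{Y_{n+1}\in\widehat C(X_{n+1})\mid\mathcal D_n\}=F(\widehat q_\alpha).
\]

\subsection{Comparison with least squares}

For values \(g_1,\ldots,g_n\), write \(P_ng=n^{-1}\sum_ig_i\) and \(P_{n,w}g=\sum_i\widehat w_ig_i\). Products and quotients inside these averages are taken term by term. Let \(\bar h=P_nh\) and \(\widehat\Sigma=P_n(hh^\top)\). If \(\widehat\Sigma\) is invertible, the regression of \(g\in\R^n\) on \(h\), without intercept, has coefficient and residuals
\[
  b_g=\widehat\Sigma^{-1}P_n(hg),\qquad e_i=g_i-b_g^\top h_i.
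\]
For \(g\equiv1\), denote the residuals by \(v_i\) and the mean fitted value by \(T\):
\[
  v_i=1-\bar h^\top\widehat\Sigma^{-1}h_i,\qquad T=\bar h^\top\widehat\Sigma^{-1}\bar h.
\]

\begin{proposition}[Residual bound]
  \label{prop:comparison}
  Let \(h_1,\ldots,h_n\in\R^r\) be any vectors for which \(\widehat\Sigma\) is invertible and every \(v_i\) is positive. Then Eq.~\eqref{eq:el} has a unique solution, and for every \(g\in\R^n\),
  \[
    \left|P_{n,w}g-(P_ng-b_g^\top\bar h)\right|\le T\max_{1\le i\le n}\frac{|e_i|}{v_i}.
  \]
\end{proposition}

The bound is deterministic, it holds with equality for constant \(g\), and its right side does not involve the weights.

\subsection{Finite-sample coverage bounds}

Let \(\Sigma_h=\E\{h(Z)h(Z)^\top\}\), and let \(\|\cdot\|\) denote the Euclidean norm.

\begin{theorem}[Finite-sample bound]
  \label{thm:finite}
  Let \(h(Z)\) have mean zero, with \(\|h(Z)\|\le B\) almost surely and \(\lambda_{\min}(\Sigma_h)\ge\kappa>0\). Let \(\delta\in(0,1)\) and \(n\) satisfy
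  \[
    \varepsilon_\mu:=B\sqrt{\frac{2r\log(6r/\delta)}n}\le\frac\kappa{16B},
    \qquad
    \varepsilon_\Sigma:=B^2r\sqrt{\frac{2\log(6r^2/\delta)}n}\le\frac\kappa2.
  \]
  Outside an event of probability at most \(\delta\), Eq.~\eqref{eq:el} is solvable and
  \[
    -\Delta\le F(\widehat q_\alpha)-(1-\alpha)\le\Delta+\frac1n,
    \qquad
    \Delta=\sqrt{\frac{\log(6/\delta)}{2n}}+\frac{2\varepsilon_\mu}{\sqrt\kappa}.
  \]
\end{theorem}

For comparison, Theorem~1 of \citet{WPLZ2026} has the same hypotheses, with \(16B/\kappa\) in place of \(2/\sqrt\kappa\) and \(3/n\) in place of \(1/n\). Since \(\kappa\le B^2\), it follows from Theorem~\ref{thm:finite}.

\subsection{Asymptotic distribution of coverage}

Let \(Q(u)=\inf\{q:F(q)\ge u\}\). Continuity of \(F\) gives \(F(Q(u))=u\) for \(0<u<1\). Set
\[
  q_\alpha=Q(p),\qquad
  \psi_\alpha(Z)=\ind(S\le q_\alpha)-p,\qquad
  c_\alpha=\E\{h(Z)\psi_\alpha(Z)\}.
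\]
The dimension \(r\) does not depend on \(n\), and \(N(0,0)\) means the point mass at zero.

\begin{theorem}[Limit theorem for training-conditional coverage]
  \label{thm:main}
  Let \(h(Z)\) have mean zero and a finite, positive definite covariance matrix \(\Sigma_h\). Then
  \[
    \sqrt n\left[\P\{Y_{n+1}\in\widehat C(X_{n+1})\mid\mathcal D_n\}-(1-\alpha)\right]
    =-\frac1{\sqrt n}\sum_{i=1}^n\{\psi_\alpha(Z_i)-c_\alpha^\top\Sigma_h^{-1}h(Z_i)\}+o_p(1),
  \]
  and both sides converge in distribution to \(N(0,\sigma^2)\), where \(\sigma^2=\alpha(1-\alpha)-c_\alpha^\top\Sigma_h^{-1}c_\alpha\).
\end{theorem}

The limiting variance is therefore below the split conformal value \(\alpha(1-\alpha)\) unless \(c_\alpha=0\).

\begin{remark}[Comparison with earlier proofs]
  \label{rem:comparison}
  \citet{WPLZ2026} handle the weights in the four classical steps. They show that the multiplier exists, bound it, expand it, and expand the weighted average, with a remainder estimate for each expansion. They then control \(\widehat F_w\) uniformly near \(q_\alpha\), using asymptotic equicontinuity for a Donsker class, a truncation of \(h\), and a Glivenko--Cantelli theorem for a VC-subgraph class. Finally they prove tightness of the rescaled quantile and bound the jumps of \(\widehat F_w\).

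  The empirical process part can be avoided by known means, either convexity or the device of Ghosh, but doing so leaves the four steps for the weights in place. Proposition~\ref{prop:comparison} replaces all four. The vector \(v\) proves feasibility and, through Eq.~\eqref{eq:identity}, also bounds the error. We use the usual first-order optimality condition, but never need to show that an individual weight is close to \(1/n\).
\end{remark}

A derivative of \(F\) is needed only to leave the probability scale. Let \(\mathcal L(q)\) be the expected size of \(\{y:s(X,y)\le q\}\) under a fixed measure on the response space.

\begin{corollary}[Average prediction-set size]
  \label{cor:size}
  In Theorem~\ref{thm:main}, suppose also that \(F\) and \(\mathcal L\) are differentiable at \(q_\alpha\), with \(F'(q_\alpha)>0\). Then
  \[
    \sqrt n\{\mathcal L(\widehat q_\alpha)-\mathcal L(q_\alpha)\}
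    \xrightarrow{d}N\left(0,\{\mathcal L'(q_\alpha)/F'(q_\alpha)\}^2\sigma^2\right).
  \]
\end{corollary}

\section{Moments Estimated from Unlabeled Data}
\label{sec:ss}

Now let \(\phi(X)\in\R^r\) be a fixed function of the covariates with unknown mean; \citet{WPLZ2026} write it as \(h(A)\). Suppose that i.i.d.\ copies \(X_1^{\mathrm u},\ldots,X_m^{\mathrm u}\) of \(X\) are observed, independently of \(Z_1,\ldots,Z_{n+1}\). Let \(\bar\phi_n\) be the average of \(\phi\) over the calibration covariates and \(\bar\phi_N\) its average over the \(N=n+m\) calibration and unlabeled covariates. Taking \(h_i=\phi(X_i)-\bar\phi_N\) in Eq.~\eqref{eq:el} gives a threshold \(\widehat q_\alpha^{\,\mathrm{ss}}\), whose coverage given both samples is \(F(\widehat q_\alpha^{\,\mathrm{ss}})\). Put
\[
  H=\phi(X)-\E\{\phi(X)\},\qquad
  \Sigma_H=\E\{HH^\top\},\qquad
  c_H=\E\{H\psi_\alpha(Z)\}.
\]

\begin{theorem}[Semi-supervised limit theorem]
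  \label{thm:ss}
  Let \(\Sigma_H\) be finite and positive definite, and let \(n/N\to\gamma\in[0,1]\) as \(n\to\infty\). Then
  \[
    \sqrt n\{F(\widehat q_\alpha^{\,\mathrm{ss}})-(1-\alpha)\}
    =-\frac1{\sqrt n}\sum_{i=1}^n\psi_\alpha(Z_i)
    +c_H^\top\Sigma_H^{-1}\sqrt n(\bar\phi_n-\bar\phi_N)+o_p(1),
  \]
  and both sides converge in distribution to \(N(0,\alpha(1-\alpha)-(1-\gamma)c_H^\top\Sigma_H^{-1}c_H)\).
\end{theorem}

\section{Concluding Remarks}

The influence function in Theorem~\ref{thm:main} is, up to sign, a population regression residual. Proposition~\ref{prop:comparison} shows that the sample residual already governs the weighted average at finite \(n\), which is why one inequality serves both the finite-sample and the asymptotic results. Eq.~\eqref{eq:identity} relies on the logarithmic objective, and it would be useful to have a counterpart for other calibration criteria. The results of \citet{WPLZ2026} on marginal coverage, optimal and learned moment functions, and covariate-dependent thresholds are not treated here.

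\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}
  {\Large\textbf{Supplementary Material}}
\end{center}

\section{Proofs}

\subsection{Residual bound (Proposition~\ref{prop:comparison})}
\label{sec:proof-comparison}

\begin{proof}
  The normal equations give \(\sum_ie_ih_i=\sum_iv_ih_i=0\). In particular, \(v/\sum_jv_j\) is feasible for Eq.~\eqref{eq:el}. The maximum of \(\prod_iw_i\) over the compact set of nonnegative weights satisfying the two constraints is therefore positive, so a solution \(\widehat w\) exists. It is unique by strict concavity of the logarithm.

  Let \(a\in\R^n\) satisfy \(\sum_ia_ih_i=0\). The weights \((\widehat w+\tau a)/(1+\tau\sum_ja_j)\) are feasible for small \(|\tau|\), so the derivative of the objective at \(\tau=0\) vanishes: \(\sum_ia_i/\widehat w_i=n\sum_ia_i\). With \(\omega_i=n\widehat w_i\), this reads \(P_n(a/\omega)=P_na\). Since also \(P_n(\omega a)=P_{n,w}a\), the numbers \(d_i=\omega_i+1/\omega_i-2\ge0\) satisfy
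  \[
    P_n(da)=P_{n,w}a-P_na,
  \]
  which is Eq.~\eqref{eq:identity}. Take \(a=v\) and then \(a=e\). Because \(P_{n,w}h=0\), we obtain
  \[
    P_n(dv)=1-(1-T)=T,\qquad P_n(de)=P_{n,w}g-(P_ng-b_g^\top\bar h).
  \]
  Finally, \(|P_n(de)|\le P_n(dv)\max_i(|e_i|/v_i)\), since \(d_i\ge0\) and \(v_i>0\).
\end{proof}

\subsection{Finite-sample bound (Theorem~\ref{thm:finite})}

This subsection is not used for Theorems~\ref{thm:main} and~\ref{thm:ss}. It relies on two standard inequalities, each of which holds with probability at least \(1-\eta\) for any \(\eta\in(0,1)\). An average of \(n\) i.i.d.\ variables in \([-K,K]\) is within \(K\{2\log(2/\eta)/n\}^{1/2}\) of its mean \citep{Hoeffding1963}. The empirical distribution function \(F_n\) of the scores satisfies \(\sup_q|F_n(q)-F(q)|\le\{\log(2/\eta)/(2n)\}^{1/2}\) \citep{Massart1990}.

\begin{proof}
  Apply the first inequality to the entries of \(\bar h\) with \(\eta=\delta/(3r)\) and to those of \(\widehat\Sigma\) with \(\eta=\delta/(3r^2)\). Apply the second with \(\eta=\delta/3\). With probability at least \(1-\delta\),
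  \[
    \|\bar h\|\le\varepsilon_\mu,\qquad
    \lambda_{\min}(\widehat\Sigma)\ge\kappa-\varepsilon_\Sigma\ge\frac\kappa2,\qquad
    \sup_q|F_n(q)-F(q)|\le\sqrt{\frac{\log(6/\delta)}{2n}}.
  \]
  On this event, take any \(q\) and let \(g_i=\ind(S_i\le q)\). Least squares is an orthogonal projection, so \(b_g^\top\widehat\Sigma b_g\le P_n(g^2)\le1\) and \(\|b_g\|\le\sqrt{2/\kappa}\). Using \(\varepsilon_\mu\le\kappa/(16B)\) and \(\kappa\le B^2\), we find
  \[
    v_i\ge1-\frac{2B\varepsilon_\mu}\kappa\ge\frac78,\qquad
    T\le\frac{2\varepsilon_\mu^2}\kappa\le\frac{\varepsilon_\mu}{8B},\qquad
    |e_i|\le1+B\sqrt{2/\kappa}\le2B\sqrt{2/\kappa}.
  \]
  By Proposition~\ref{prop:comparison}, Eq.~\eqref{eq:el} is solvable and
  \[
    |\widehat F_w(q)-F_n(q)|\le\|b_g\|\,\|\bar h\|+T\max_i\frac{|e_i|}{v_i}
    \le\left(1+\frac27\right)\varepsilon_\mu\sqrt{2/\kappa}\le\frac{2\varepsilon_\mu}{\sqrt\kappa}.
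  \]
  Hence \(\sup_q|\widehat F_w(q)-F(q)|\le\Delta\). For the lower bound, either \(\widehat q_\alpha=+\infty\) and the coverage is one, or \(\widehat F_w(\widehat q_\alpha)\ge p_n\) and \(F(\widehat q_\alpha)\ge p-\Delta\). For the upper bound, every \(q<\widehat q_\alpha\) satisfies \(F(q)<p_n+\Delta\le p+\Delta+1/n\). Let \(q\uparrow\widehat q_\alpha\) and use continuity of \(F\).
\end{proof}

\subsection{Limit theorem for training-conditional coverage (Theorem~\ref{thm:main})}
\label{sec:proof-main}

\begin{proof}
  We use four facts about the \(h_i\):
  \begin{equation}
    \label{eq:facts}
    \bar h=O_p(n^{-1/2}),\qquad
    \widehat\Sigma\xrightarrow{p}\Sigma_h,\qquad
    P_n(h\psi_\alpha)\xrightarrow{p}c_\alpha,\qquad
    \max_i\|h_i\|=o_p(n^{1/2}).
  \end{equation}
  The first three follow from Chebyshev's inequality and the law of large numbers. The last follows from a union bound, since \(n\P\{\|h_1\|^2>\epsilon n\}\le\epsilon^{-1}\E\{\|h_1\|^2\ind(\|h_1\|^2>\epsilon n)\}\to0\) for every \(\epsilon>0\). By Eq.~\eqref{eq:facts}, \(T=O_p(n^{-1})\) and \(\max_i|v_i-1|=o_p(1)\), and the hypotheses of Proposition~\ref{prop:comparison} hold with probability tending to one. Put
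  \[
    \beta=\Sigma_h^{-1}c_\alpha,\qquad
    W_n=\sqrt n(P_n\psi_\alpha-\beta^\top\bar h)=O_p(1),\qquad
    V_n=\sqrt n\{F(\widehat q_\alpha)-p\}.
  \]
  The claimed expansion is \(V_n+W_n=o_p(1)\).

  \emph{A nonrandom threshold.} Fix \(t\in\R\). For large \(n\), let \(q_{n,t}=Q(p+t/\sqrt n)\) and \(g=\ind(S\le q_{n,t})-p\). Then \(g-\psi_\alpha\) is the sign of \(t\) times the indicator of an event of probability \(|t|/\sqrt n\). Thus \(\sqrt nP_n(g-\psi_\alpha)\) has mean \(t\) and variance at most \(|t|/\sqrt n\), so it equals \(t+o_p(1)\). By the Cauchy--Schwarz inequality,
  \[
    \|P_n\{h(g-\psi_\alpha)\}\|^2\le\tr(\widehat\Sigma)\,|P_n(g-\psi_\alpha)|=o_p(1).
  \]
  It follows that \(b_g\xrightarrow{p}\beta\) and \(\max_i|e_i|\le1+\|b_g\|\max_i\|h_i\|=o_p(n^{1/2})\). The bound in Proposition~\ref{prop:comparison} is therefore \(o_p(n^{-1/2})\). Since \(\widehat F_w(q_{n,t})-p_n=P_{n,w}g-p/n\), we conclude that
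  \begin{equation}
    \label{eq:fixed}
    G_n(t):=\sqrt n\{\widehat F_w(q_{n,t})-p_n\}
    =\sqrt n(P_ng-b_g^\top\bar h)+o_p(1)=t+W_n+o_p(1).
  \end{equation}

  \emph{Inversion.} Fix \(\epsilon,M>0\), and let \(\Gamma\) be the finite set of integer multiples of \(\epsilon\) in \([-M-2\epsilon,M+2\epsilon]\). By Eq.~\eqref{eq:fixed}, with probability tending to one, \(|G_n(t)-t-W_n|<\epsilon\) for all \(t\in\Gamma\). When this holds and \(|W_n|\le M\), choose \(t_-,t_+\in\Gamma\) with
  \[
    t_-+W_n\in[-2\epsilon,-\epsilon],\qquad t_++W_n\in[\epsilon,2\epsilon].
  \]
  Then \(G_n(t_-)<0<G_n(t_+)\), and monotonicity of \(\widehat F_w\) gives \(q_{n,t_-}\le\widehat q_\alpha\le q_{n,t_+}\). Applying \(F\) yields \(t_-\le V_n\le t_+\), so \(|V_n+W_n|\le2\epsilon\). Hence
  \[
    \limsup_{n\to\infty}\P\{|V_n+W_n|>2\epsilon\}\le\limsup_{n\to\infty}\P\{|W_n|>M\},
  \]
  and letting \(M\to\infty\) proves the expansion.

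  Finally, \(W_n\) is a normalized sum of i.i.d.\ copies of \(\psi_\alpha(Z)-\beta^\top h(Z)\), which has mean zero and variance \(\alpha(1-\alpha)-2\beta^\top c_\alpha+\beta^\top\Sigma_h\beta=\sigma^2\). The central limit theorem completes the proof.
\end{proof}

\subsection{Average prediction-set size (Corollary~\ref{cor:size})}

\begin{proof}
  Since \(F'(q_\alpha)>0\), we have \(F(q_\alpha-\epsilon)<p<F(q_\alpha+\epsilon)\) for every \(\epsilon>0\). Thus \(F(\widehat q_\alpha)\xrightarrow{p}p\) implies \(\widehat q_\alpha\xrightarrow{p}q_\alpha\). As \(q\to q_\alpha\), differentiability gives
  \[
    \mathcal L(q)-\mathcal L(q_\alpha)=\{\mathcal L'(q_\alpha)/F'(q_\alpha)+o(1)\}\{F(q)-p\}.
  \]
  Substitute \(q=\widehat q_\alpha\) and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Semi-supervised limit theorem (Theorem~\ref{thm:ss})}

\begin{proof}
  Let \(H_i\) and \(H_j^{\mathrm u}\) be the values of \(H\) in the two samples and \(\bar H_N\) their pooled average, so that \(h_i=H_i-\bar H_N\). The i.i.d.\ vectors \(H_i\) satisfy Eq.~\eqref{eq:facts} with limits \(\Sigma_H\) and \(c_H\). Subtracting the common vector \(\bar H_N=O_p(n^{-1/2})\) preserves all four facts. The proof of the expansion in Section~\ref{sec:proof-main} used nothing else about the \(h_i\), so it applies with \(\beta=\Sigma_H^{-1}c_H\) and \(\bar h=\bar\phi_n-\bar\phi_N\). This gives the stated expansion, whose leading term is the negative of
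  \[
    W_n=\frac1{\sqrt n}\sum_{i=1}^n\left\{\psi_\alpha(Z_i)-\frac mN\beta^\top H_i\right\}
    +\frac{\sqrt n}N\sum_{j=1}^m\beta^\top H_j^{\mathrm u}.
  \]
  Write \(\rho=c_H^\top\Sigma_H^{-1}c_H\). Since \(m/N\to1-\gamma\), the central limit theorem and Slutsky's theorem show that the first term tends in distribution to \(N(0,\alpha(1-\alpha)-(1-\gamma^2)\rho)\). The second term has variance \(nm\rho/N^2\) and tends to \(N(0,\gamma(1-\gamma)\rho)\), by the central limit theorem if \(\gamma<1\) and by Chebyshev's inequality if \(\gamma=1\). The two terms are independent, and their limiting variances add up to \(\alpha(1-\alpha)-(1-\gamma)\rho\).
\end{proof}

\end{document}
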